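# Cops without radios: undecidability in the game of Cops and Robbers with limited sight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Cops and Robbers when each cop sees only the players within distance $k$ and follows a deterministic strategy based on her own information. The cops either never exchange information, or do so only when they see each other. For all fixed $k\ge1$ and $m\ge2$, we prove that it is undecidable whether $m$ such cops can guarantee capture on a finite connected undirected graph. This holds even for graphs on which $m$ cops with radios are known to win. For $k=0$ or $m=1$ the problem is decidable. For $k\ge1$, the number of cops needed when they talk on sight can be computed within a factor of $3$, but not within any factor below $3/2$. We also consider the epistemic game of Li, Ghosh and Liu, played on directed graphs from given initial positions. Deciding whether the cops can force distributed knowledge of the robber's position is in PSPACE. For $k\ge2$, it is undecidable whether two cops can force a moment at which both know his position.

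**Keywords:** Cops and Robbers, Imperfect information, Limited sight, Team games, Distributed knowledge, Undecidability

## 1 Introduction

The game of Cops and Robbers is a basic model of pursuit and search. Its central quantity is the cop number, the least number of cops who can guarantee capture on a given graph [1, 14]. For a fixed number of cops with perfect information, the winner can be found in polynomial time [3]. Cops with limited sight have also been studied [2, 5]. In that work, whatever one cop sees is available to all, as if they carried radios. The team is then a single player, and the winner can still be computed.

Li, Ghosh and Liu [11] attach sight and knowledge to the individual player. They develop a decidable logic for one cop and one robber, each of whom sees to distance $k$. They point to versions with several cops, with messages, and with distributed knowledge as the goal. They also propose to determine the complexity of their game and its variants, and to find algorithms that construct winning strategies. With several cops, individual sight has a new effect.

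**Example 1.** Take a cycle with vertices $0,\dots,8$ and sight $1$. Two cops (female) stand at $0$ and $4$, and Robber (male) stands at $6$. The second cop moves to $5$ and sees him. He retreats to $7$, out of her sight, but she can infer where he is. The first cop has observed nothing, and cannot exclude that he is at $2$. The team as a whole has located Robber, but the first cop cannot act on this.

On a cycle the difficulty is harmless, since one cop can wait while the other walks around. We show that in general no algorithm can tell whether it is harmless. All our results concern deterministic strategies that must succeed against every behaviour of Robber.

- For every sight $k\ge1$ and every $m\ge2$, it is undecidable whether $m$ cops without radios can capture Robber on a finite connected undirected graph (Theorem 1). The rules of movement and capture are the classical ones, and initial positions are chosen freely. The result persists if cops who see each other may exchange everything they know. The cases $k=0$ and $m=1$ are decidable, so the classification is complete (Corollary 1).
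- For cops who talk on sight, the cop number can nevertheless be computed within a factor of $3$. For $k\ge1$, no factor below $3/2$ is achievable (Theorem 2).
- In the directed setting of [11], with given initial positions, the goal of distributed knowledge gives a problem in PSPACE. The goal that both of two cops know Robber's position gives an undecidable problem for every $k\ge2$ (Theorem 3).

Abstract team games have long been known to be undecidable [15, 16], but there the designer chooses the moves and observations of each player. Here only a graph may be chosen. Its edges determine movement, sight and capture at once. Every player may wait, turn back, or enter a part of the graph intended for someone else, and Robber may start anywhere. Most of our work goes into overcoming these constraints.

*Structure of the paper.* Section 2 defines the game and states the main theorem. Section 3 treats an auxiliary game. Section 4 turns it into a graph for sight $1$, and Section 5 handles larger sight. Section 6 proves the results on capture, and Section 7 those on knowledge. Section 8 discusses related work, and Section 9 concludes.

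## 2 Game design

Let $G$ be a finite connected undirected graph. We write $N[x]$ for the closed neighbourhood of $x$. First the $m$ cops choose their vertices, and then Robber chooses his. In each round the cops move simultaneously, and then Robber moves. A move leads from $x$ to a vertex of $N[x]$, so walks may pause. Robber is *captured* when he shares a vertex with a cop.

*Ability of players.* A *moment* is the time just after Robber's placement, a move of the cops, or a move of Robber. At each moment, each cop makes a *record*. It contains her name, the moment, and the names and positions of all players within distance $k$ of her. Her *view* is the set of records that she holds. Nothing is forgotten. We consider three regimes.

- *Silent:* each cop holds only her own records.
- *Talking:* at each moment, every group of cops connected by mutual sight pools its records.
- *Radio:* each cop holds all records.

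*Strategy.* A strategy of a cop consists of an initial vertex and a function from views to moves. The cops know $G$ and agree on their strategies in advance.

*Winning condition.* The strategies are winning if every walk of Robber leads to capture.

Let $c_k^{\rm sil}(G)$, $c_k^{\rm talk}(G)$ and $c_k^{\rm rad}(G)$ be the least numbers of cops who win in the three regimes, and let $c(G)$ be the classical cop number. Then
$$c(G)\le c_k^{\rm rad}(G)\le c_k^{\rm talk}(G)\le c_k^{\rm sil}(G).$$

The number $c_k^{\rm rad}$ is the $k$-visibility cop number of [5]. It is computable by the subset construction of Reif [17]. That construction decides whether a single player with partial observation and perfect recall can force a finite-state game into a target set. If she can, it yields a winning strategy and a bound on the number of rounds.

**Theorem 1.** *Let $k\ge1$ and $m\ge2$. From a Turing machine $M$ one can compute a finite connected undirected graph $G$ such that $c(G)=c_k^{\rm rad}(G)=m$ and*
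$$c_k^{\rm talk}(G)=c_k^{\rm sil}(G)=\begin{cases}m&\text{if }M\text{ halts on the empty input},\\ m+1&\text{otherwise.}\end{cases}$$

## 3 Signal games

A cop observes either the exact position of Robber or nothing about him. We first isolate a game with this kind of observation.

**Definition 1.** A *signal game* consists of a finite set $Q$ of states, a finite alphabet $\Gamma$, a nonempty set $\Delta\subseteq Q\times\Gamma\times\Gamma\times Q$ of transitions, disjoint sets $Q_1,Q_2\subseteq Q$ of *signals*, and an initial state $q_0\in Q_1$ that no transition enters.

Player $i\in\{1,2\}$ observes a state $q$ as $q$ if $q\in Q_i$, and as a blank otherwise. A strategy $\varphi_i$ maps sequences of observations to letters. A run $q_0\tau_0q_1\tau_1\cdots$ *conforms* to $(\varphi_1,\varphi_2)$ if the $i$-th letter of each $\tau_n$ is the value of $\varphi_i$ on player $i$'s observations of $q_0,\dots,q_n$. We call this her letter *at time $n$*. The pair is *winning* if no infinite run conforms to it. A *pooled* pair is defined in the same way, except that both players observe $Q_1\cup Q_2$.

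The next proof adapts the method of [15, 16], in which two players write configurations of a machine without knowing how these will be compared.

**Lemma 1.** *From a Turing machine $M$ one can compute a signal game that has a winning pooled pair, and that has a winning pair if and only if $M$ halts on the empty input.*

*Proof.* We take $M$ to be deterministic, with a halting state, and write configurations as words over an alphabet $\Lambda$ in the usual way. We may assume that the initial configuration $w_0$ is not halting. Let $\Gamma$ consist of $\Lambda$ and new letters $\#,1,2,\mathsf{stop}$. A player *spells $w\in\Lambda^*$ from time $n$* if her letters from that time on begin with $w\#$.

The signals are $Q_1=\{q_0,\alpha\}$ and $Q_2=\{\beta\}$. The transitions on letters $(a_1,a_2)$ are as follows.

| State | Possible next states |
|---|---|
| $q_0$ | $\top$ if $a_2=\mathsf{stop}$; otherwise $\mathsf{wait},\alpha,\alpha',\beta,\mathsf{Init}$ |
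| $\mathsf{wait}$ | $\mathsf{wait}$ and $\alpha$, if $a_2\ne\mathsf{stop}$ |
| $\alpha$ | $\alpha'$ and $\beta$, if $a_2\ne\mathsf{stop}$ |
| $\alpha'$ | $\alpha''$ always; $\top$ if $a_1\ne1$; $\beta$ if $a_2\ne\mathsf{stop}$; $\mathsf{Halt}$ if $a_2=\mathsf{stop}$ |
| $\alpha''$ | $\top$ if $a_1\ne2$ |
| $\beta$ | $\mathsf{Same}$ if $a_1=1$; $\mathsf{Next}$ if $a_1=2$ |
| $\top$ | $\top$ always |

Four of these states start *tests*. A test entered by the transition $\tau_n$ checks the following property.

- $\mathsf{Init}$: player 1 spells $w_0$ from time $n+3$.
- $\mathsf{Halt}$: player 1 spells a halting configuration from time $n+2$.
- $\mathsf{Same}$: both players spell the same word from time $n+2$.
- $\mathsf{Next}$: player 1 spells a configuration from time $n+1$, and player 2 spells its successor from time $n+2$.

A step of $M$ changes a configuration only locally, so deterministic finite automata can check these properties. Each test stops, for lack of a transition, once its property is confirmed, and otherwise runs forever. None of its states is a signal.

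(1) Suppose that $M$ halts, with computation $w_0,\dots,w_{h-1}$. If player 1 received her latest signal at time $s<h$, she plays $1$ and $2$ at times $s+1$ and $s+2$, and spells $w_s$ from time $s+3$. While player 2 has received no signal, she plays $\mathsf{stop}$ exactly at time $h$. After a signal at time $s$, she spells $w_{s-1}$ from time $s+2$. A conforming run never reaches $\top$, cannot continue from $\mathsf{wait}$ or $\alpha$ at time $h$, and passes any test that it enters. So the pair is winning.

(2) Conversely, take a winning pair. Without a signal, player 2 must eventually play $\mathsf{stop}$, since otherwise the run can wait forever. Let $h$ be the first such time. Then $h\ge1$.

For each $s<h$, a conforming run can give player 1 her last signal at time $s$ and continue through $\alpha'$ and $\alpha''$. On these observations she must therefore play $1$ and $2$ at times $s+1$ and $s+2$.

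The run can instead visit $\beta$ at time $s+1$, which she does not notice. By $\mathsf{Same}$, she spells some word $x_s$ from time $s+3$, and $x_s$ is also the word that player 2 spells after a signal at time $s+1$. If $s+1<h$, the run can also visit $\beta$ at time $s+2$. Player 2 then spells $x_{s+1}$, so by $\mathsf{Next}$ this word is the successor of $x_s$. By $\mathsf{Init}$ and $\mathsf{Halt}$, we have $x_0=w_0$, and $x_{h-1}$ is halting. Hence $M$ halts.

(3) For a pooled pair, let player 2 play $\mathsf{stop}$ at time $2$ unless $\beta$ has occurred. Player 1 plays $1,2$ after her latest signal, at time $s$, as before. If $\beta$ occurs at time $s+1$, both players spell $w_0$. If it occurs at time $s+2$, they spell $w_0$ and its successor. Otherwise player 1 spells $w_0$ if $s=0$, and some halting configuration if $s=1$. This pair is winning. ∎

## 4 A graph for sight one

Fix a signal game and $m\ge2$. We construct a graph $T$ with three parts. Robber is meant to trace a run in the *arena*, while the cops play letters by standing on *posts*. If the cops do anything else, he can retire to the *refuge* and start again later.

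### 4.1 The construction

*The arena.* The set $A$ has layers $A_p$, with indices taken modulo $6$. Let $A_p=Q\times\{p\}$ for $p=0,3$, and $A_p=\Delta\times\{p\}$ otherwise. For each transition $\tau$ from $q$ to $q'$ and each $p\in\{0,3\}$, add the edges
$$(q,p)\to(\tau,p+1)\to(\tau,p+2)\to(q',p+3).$$
These edges are undirected, and the arrows serve only to define successors and predecessors. The vertex $\iota=(q_0,0)$ has no predecessor. Let $\mathrm{Sig}_i=Q_i\times\{0,3\}$. For $p\in\{2,5\}$ and $a\in\Gamma$, put
$$L_1(p,a)=\{(\tau,p-1):\text{the first letter of }\tau\text{ is not }a\},$$
$$L_2(p,a)=\{(\tau,p):\text{the second letter of }\tau\text{ is not }a\}.$$
For other $p$ these sets are empty.

*The refuge.* For $j\in\{0,1\}$, take disjoint *classes* of vertices
$$E_v^j\ (v\in A),\qquad D_p^j\ (p\in\mathbb Z_6),\qquad X_i^j\ (1\le i\le m),\qquad W^j,$$
and let $Z^j$ be their union. Take two further classes $S^0,S^1$. An omitted superscript means the union over $j$. We write $E=\bigcup_vE_v$ and $D=\bigcup_pD_p$. The refuge is $Z\cup S$. Join $\iota$ to all of $S$.

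We declare the following classes *accessible*:

- from a vertex of $Z$, all classes in $Z$;
- from a vertex of $S^j$, all classes in $Z^j$;
- from $v\in A_p$, all classes in $E_v\cup D_p\cup W\cup X_1\cup\dots\cup X_m$.

**Fact 1.** *One can compute a common class size greater than $m$, and a set of edges, each joining a vertex to a member of a class accessible from it, with the following properties.*

1. *Let $K$ be accessible from $x$, and let $Y\subseteq(A\cup Z\cup S)\setminus\{x\}$ have at most $m$ elements. Then $x$ has a neighbour in $K$ that lies outside $N[y]$ for all $y\in Y$.*
2. *Every vertex of $Z^j$ has a neighbour in $S^j$.*

*Proof.* See Appendix A. ∎

*The posts.* For $p\in\mathbb Z_6$, let $B_p=\{b_{p,a}:a\in\Gamma\}$, and let $B=\bigcup_pB_p$. For each $v\in A$ take a vertex $\kappa_v$, called a *trap*. The posts form $m$ *zones*:
$$P_1=B\cup\{s_0,s_1,u\}\cup\{\kappa_v:v\in A\},$$
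$$P_2=\{d_*\}\cup\{d_{p,a}:p\in\mathbb Z_6,\ a\in\Gamma\},\qquad P_i=\{e_i\}\quad(3\le i\le m).$$
The edges between posts are these.

- Each $B_p\cup B_{p+1}$ is a clique.
- Each of $s_0,s_1$ is adjacent to all other vertices of $P_1$.
- The post $b_{p,a}$ is adjacent to $\kappa_v$ when $v\in A_{p-2}\cup A_{p-3}\cup L_1(p,a)$.
- The zone $P_2$ is a clique, and is completely joined to $u$ and the traps.

Finally, each post is joined to all vertices listed in its row below. There are no other edges.

| Post | Neighbours in the refuge | Neighbours in the arena |
|---|---|---|
| $b_{p,a}$ | $X_1$; $D_{p-2}$; $E_v$ for $v\in A_{p-1}\cup(A_{p-2}\setminus\{\iota\})$; $S$ if $p=1$ | $A_{p-2}$; $A_{p-1}\cap\mathrm{Sig}_1$; $L_1(p,a)$ |
| $s_j$ | $X_1$; $S$; all $E_v^j$; $D_p^j$ for $p\ne5$ | none |
| $u$ | $X_1$; $E$; $D$; $W$ | $A$ |
| $\kappa_v$ | $X_1$; $D$; $E_w$ for each successor $w$ of $v$ | $A$ |
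| $d_{p,a}$ | $X_2$; $W$; $D_{p-1}$ | $A_{p-3}$; $A_{p-1}\cap\mathrm{Sig}_2$; $L_2(p,a)$ |
| $d_*$ | $X_2$; $E$; $D$ | $A$ |
| $e_i$ | $X_i$ | none |

Every vertex other than a post has a neighbour in $X_1\subseteq N[u]$, so $T$ is connected. We call a vertex *guarded* if it lies in the closed neighbourhood of a cop.

### 4.2 A schedule for the cops

Fix a pair $(\varphi_1,\varphi_2)$. It is convenient to call the initial placement round $-2$. The *schedule* is as follows.

- Each cop $i\ge3$ stays on $e_i$.
- Cop 2 starts on $d_*$, and moves to a post $d_{t,a}$ in each round $t\ge-1$.
- Cop 1 starts on $s_0$ and moves to $u$ in round $-1$. If she then sees Robber in $W^j$, she moves to $s_j$ in round $0$. In each round $t\ge1$ she moves to a post $b_{t,a}$.
- As an exception, if cop 1 sees Robber on some $v\in A_{t-2}\cup L_1(t,a)$ just after moving to $b_{t,a}$, she moves to $\kappa_v$ in the next round and stays there.

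Just after her move in round $3n+1$, cop $i\in\{1,2\}$ notes $q$ if Robber is on $(q,3n)\in\mathrm{Sig}_i$, and a blank otherwise. Her letter $a$ in round $3n+2$ is the value of $\varphi_i$ on her notes. All other choices are fixed arbitrarily. Silent cops with sight $1$ can follow the schedule. Cops with radios can also follow it for a pooled pair.

Let $U_{-2}$ be the set guarded from $d_*,e_3,\dots,e_m$. For $t\ge-1$, let $U_t$ consist of $u$, the traps, and
$$W\cup D_{t-1}\cup A_{t-3}\cup\bigcup_{i\ge2}(P_i\cup X_i).$$
On schedule, cops $2,\dots,m$ guard $U_t$ in round $t$. We say that Robber is *exposed* in round $t$ if he ends it in $U_t$ or in the closed neighbourhood of cop 1.

**Lemma 2.** *Let Robber follow any walk in $T$, and disregard capture.*

1. *If cop 1 follows the schedule, with any letters, and Robber ends round $t$ on a post, then he is exposed in some round up to $t$.*
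2. *If all cops follow the schedule for a winning pair, pooled or not, then Robber ends some round on a guarded vertex.*

*Proof.* We follow a Robber who avoids exposure as long as he can. He must start in $W$, say in $W^j$, since all other vertices are guarded. His neighbours then lie in $Z\cup A\cup S^j\cup\{u\}\cup P_2$, so in round $-1$ he must move to $S^j$. His neighbours there lie in $Z^j\cup B_1\cup\{s_0,s_1,\iota\}$. The set $N[s_j]\cup U_0$ contains his position and all these vertices except $\iota$. So he moves to $\iota$ in round $0$.

Suppose that he begins a round $t\ge1$ on $v\in A_{t-1}$, and that cop 1 moves to $b_{t,a}$. Apart from its successors, $v$ has neighbours only in
$$A_{t-2}\cup E_v\cup D_{t-1}\cup X_1\cup B_t\cup B_{t+1},\tag{1}$$
in the part common to all $U_r$ with $r\ge-1$, and in $S$ when $v=\iota$. All these neighbours lie in $N[b_{t,a}]\cup U_t$. So he must stay on $v$ or move to a successor. Two cases lead to a trap.

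- If $v\in L_1(t,a)$, cop 1 sees him, and he must move to a successor $w$.
- If he stays on $v$ without being exposed, then $v\notin L_1(t,a)$, and $v\ne\iota$ because $\iota\in\mathrm{Sig}_1$. In round $t+1$, cop 1 sees him from $B_{t+1}$. She guards $v$ and all of (1) except $A_{t-2}$, which lies in $U_{t+1}$. So he must now move to a successor $w$.

In both cases cop 1 next moves to $\kappa_v$. There she guards $A$, $E_w$, $D$, $X_1$, $B_{t+1}$ and $B_{t+2}$. Since $w\ne\iota$, the remaining neighbours of $w$ lie in every $U_r$ with $r\ge-1$. So Robber is exposed in that round.

He never reaches a post without being exposed, which proves the first claim.

If he never ends a round on a guarded vertex, then he is never exposed. He therefore follows a path $\iota=v_0\to v_1\to\cdots$, which describes an infinite run. The notes of the two cops are the players' observations of this run. If $a_1,a_2$ are their letters in round $t=3n+2$, then $v_{t-1}\notin L_1(t,a_1)$ and $v_t\notin L_2(t,a_2)$. So the run conforms to the pair, which is therefore not winning. ∎

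### 4.3 Escapes for Robber

In this subsection the cops may move arbitrarily. They are in *starting position* if they occupy $s_l,d_{0,a},e_3,\dots,e_m$ for some $l$ and $a$. We then number them in this order.

Call a class *open* if no cop on a post is adjacent to it. Apply Fact 1 with $Y$ the set of positions of the cops who are not on posts. It shows that an unoccupied vertex has an unguarded neighbour in every open class accessible from it.

**Lemma 3.** *Let at most $m$ cops stand on $T$, none of them on $x\in Z\cup S$. Then either $N[x]$ contains an unguarded vertex of the refuge, or $x\in S$, the cops are in starting position, and $\iota$ is unguarded.*

*Proof.* Let $x\in Z^j\cup S^j$. If some zone $P_i$ is empty, then $X_i^j$ is open. Otherwise each zone holds exactly one cop, and there are no other cops. Let $b\in P_1$ and $d\in P_2$ be occupied.

If $b=u$, then $S^j$ is unguarded, and it meets $N[x]$. If $b\ne u$ and $d=d_*$, then $W^j$ is open. So let $b\ne u$ and $d=d_{p,a}$.

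If $b$ is a trap or lies in $B$, it is adjacent to $E_v$ only for $v$ in at most two layers, so some $E_v^j$ is open. If $b=s_l$ and $p\ne0$, then $D_5^j$ is open. If $b=s_l$ and $p=0$, then $E_\iota^{1-l}$ is open, and it is accessible unless $x\in S^l$. In that last case the cops are in starting position, and none is adjacent to $\iota$. ∎

Suppose now that the cops are in starting position and Robber moves to $\iota$. Call this round $0$. A round $t\ge1$ is *orderly* if cop 1 moves to some $b_{t,a}$, cop 2 moves to some $d_{t,a'}$, and the others stay.

**Lemma 4.** *Suppose that rounds $1,\dots,t$ are orderly and that Robber has followed $\iota=v_0\to\dots\to v_t$. If $t\ge1$, suppose also that $v_{t-1}\notin L_1(t,a)$, where $b_{t,a}$ is the position of cop 1 in round $t$. If round $t+1$ is not orderly and its move leaves no cop on $v_t$, then $v_t$ has an unguarded neighbour in the refuge.*

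*Proof.* Put $v=v_t$. If some zone $P_i$ is empty after the move, the classes of $X_i$ are open. Otherwise each zone holds one cop. Cop 1 cannot have reached another zone, so she is on some $b\in P_1$. Let $d\in P_2$ be occupied.

If $b=u$, then $t=0$, since $u$ has no neighbour in $B$. So $v=\iota$, and $S$ is unguarded. If $b\ne u$ and $d=d_*$, the classes of $W$ are open. Let $b\ne u$ and $d=d_{p,a'}$. There are four cases.

- If $b=s_l$, then $E_v^{1-l}$ is open.
- Let $b=\kappa_w$. The classes of $E_v$ are open unless $w\to v$. If $w\to v$, then $t\ge1$ and $w\in A_{t-1}$. Since $b$ is adjacent to $b_{t,a}$, we get $w\in L_1(t,a)$. But then $t\equiv2\pmod3$, so $v_{t-1}$ is the only predecessor of $v$. This contradicts the hypothesis.
- Let $b\in B\setminus B_{t+1}$. The classes of $E_v$ are open unless $b\in B_{t+2}$ and $v\ne\iota$. This is impossible: if $t=0$ then $v=\iota$, and if $t\ge1$ then cop 1 came from $B_t$.
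- Let $b\in B_{t+1}$. The round is not orderly, so $p\ne t+1$, and the classes of $D_t$ are open. ∎

## 5 Larger sight

With sight $k\ge2$, the cops would see too much of $T$. We add coordinates that keep certain vertices far apart, but that a pursuing cop can match within $k$ moves.

Let $C_1=B\cup\{s_0,s_1\}$, let $C_i=P_i$ for $i\ge2$, and let $C=\bigcup_iC_i$. A vertex $x$ is *screened* from $c\in C$ if $c$ has the form $b_{p,a}$ or $d_{p,a}$ and $x\in(A_{p-1}\cup A_p)\setminus N[c]$. For each vertex $x$ of $T$, define $f(x)\in\{0,\dots,k+1\}^C$ as follows.

- If $x\in C_i$, then $f(x)_c$ is $0$ for $c=x$, is $1$ for $c\in C_i\setminus\{x\}$, and is $k+1$ otherwise.
- If $x\notin C$, then $f(x)_c$ is $k+1$ if $x$ is screened from $c$, and is $k$ otherwise.

Throughout this section, $N[\cdot]$ refers to $T$, and $\|\cdot\|$ is the maximum norm.

**Definition 2.** The vertices of $T_k$ are the pairs $(x,f(x))$ with $x\in V(T)$, and the pairs $(x,g)$ with $x\notin C$ and $g\in\{1,\dots,k\}^C$. Distinct vertices $(x,g)$ and $(y,h)$ are adjacent if $y\in N[x]$ and $\|g-h\|\le1$. We call $x$ the *projection* of $(x,g)$.

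Let $\bar g$ be the result of replacing the entries $0$ and $k+1$ of $g$ by $1$ and $k$. If $\|g-h\|\le1$, then also $\|g-\bar h\|\le1$ and $\|\bar g-\bar h\|\le1$. The graph $T-C$ is connected, and each vertex of $C$ has a neighbour in it. Hence $T_k$ is connected.

**Fact 2.** *The distance between $(x,g)$ and $(y,h)$ is at least $\|g-h\|$. It is at most $k$ if $\|g-h\|\le k$ and $N[x]\cap N[y]\not\subseteq C$.*

*Proof.* The first claim is immediate. For the second, take $z\in(N[x]\cap N[y])\setminus C$ and vectors $g=g_0,g_1,\dots,g_k=h$ in $\{0,\dots,k+1\}^C$, with consecutive ones at distance at most $1$. Then $(x,g),(z,\bar g_1),\dots,(z,\bar g_{k-1}),(y,h)$ is a walk. ∎

Give each post $x$ a *home vertex*. It is $(x,f(x))$ if $x\in C$, and $(x,\overline{f(s_0)})$ if $x$ is $u$ or a trap. Home vectors of the same zone are within distance $1$ of each other, so the schedule lifts to home vertices.

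If $y\notin C$, every vertex $(y,h)$ has all its coordinates in $\{1,\dots,k+1\}$. The home vector of $x$ can vanish only in the coordinate $x$. Fact 2 therefore gives the following.

**Fact 3.** *A cop on the home vertex of $x$ sees every $(y,h)$ such that $y\notin C$, $y$ is not screened from $x$, and $N[x]\cap N[y]\not\subseteq C$. In particular, this holds whenever $y\in N[x]\setminus C$.*

**Lemma 5.** *Let $k\ge2$. On $T_k$ with sight $k$:*

1. *$m$ silent cops win if the signal game has a winning pair;*
2. *$m$ cops with radios win if it has a winning pooled pair;*
3. *$m+1$ silent cops always win.*

*Proof.* Let a cop stand on the home vertex of $x\in P_i$, and let Robber have projection $y$ at her turn. If $y\in N[x]\cap C_i$, he is adjacent to her and she captures him. If $y\in N[x]\setminus C$, she sees him by Fact 3, and starts a *chase*.

In a chase, let her be on $(x,g)$ and Robber on $(y,h)$. If $\|g-h\|\le1$, she captures him. Otherwise, provided that $y\notin C$, she moves to $(y,\overline{g'})$, where $g'$ results from moving each coordinate of $g$ one step towards $h$. This preserves $y\in N[x]$ at her next turn. She also keeps him in sight while his projection stays outside $C$, by Fact 2.

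Call a coordinate $c$ *settled* at her turn if $|g_c-h_c|\le1$. A settled coordinate remains settled, since she sets it to $\bar h_c$. If $h_c\ge g_c+2$, she raises $g_c$ by one, and at her next turn still $h_c\ge g_c$. The opposite case is symmetric. So if $c$ is unsettled after $n$ moves of a chase begun with vector $g^0$, then
$$|h_c-g^0_c|\ge n+2.$$
This has two consequences. First, after $k$ moves all coordinates are settled. Second, if Robber's projection enters $C_i$, then $\|h-g^0\|\le1$, so all coordinates are settled and she captures him at once.

It therefore suffices to ensure two conditions.

- (a) If Robber's projection never enters $C$, some cop starts a chase.
- (b) If it first enters $C$ at $y\in C_i$, then $y\in N[x]$ for the projection $x$ of some cop assigned to $P_i$.

A chasing cop always satisfies (b) for her own zone.

For claim 3, put cops on the home vertices of $s_0,d_*,d_{0,a},e_3,\dots,e_m$. These posts guard all of $T$, the post $s_0$ guards $C_1$, and each other $C_i$ is a clique. If each cop waits until she can capture or start a chase, then (a) and (b) hold.

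For claims 1 and 2, each cop follows the schedule against Robber's projection until she can capture or start a chase. Cop 1 obeys one more rule. If Robber's projection ends round $t$ in $U_t\setminus C$ and she is not chasing and cannot start, she moves to the home vertex of $s_0$. She then waits there until she can capture or start a chase. She can apply this rule by Fact 3. Indeed, no vertex of $U_t$ is screened from her post in round $t$, her post is adjacent to all of $X_1$, and every vertex outside $C$ has a neighbour in $X_1$.

Suppose that the projection never enters $C$ and no chase starts. Then the projection never ends a round $t$ in $U_t$, so all cops keep to the schedule. This contradicts Lemma 2(2), which proves (a).

Condition (b) is clear for $i\ge2$. It is also clear for $i=1$ if cop 1 is chasing or waiting on $s_0$. Otherwise she has kept to the schedule, and Robber has not been exposed before. By Lemma 2(1) he is exposed now. Since no $U_t$ meets $C_1$, his projection lies in her closed neighbourhood. ∎

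## 6 Undecidability and approximation

*Proof of Theorem 1.* Take the signal game of Lemma 1. Let $G=T$ if $k=1$, and $G=T_k$ otherwise.

(1) *Upper bounds.* The three claims of Lemma 5 also hold for $T$ with sight $1$. The first two follow from Lemma 2(2), since a Robber who ends a round on a guarded vertex is seen and captured. The third holds because $s_0,d_*,d_{0,a},e_3,\dots,e_m$ guard all of $T$. Hence $c_k^{\rm rad}(G)\le m$ and $c_k^{\rm sil}(G)\le m+1$, and $c_k^{\rm sil}(G)\le m$ if $M$ halts.

(2) *Fewer than $m$ cops lose.* In $T_k$, Robber will use only vertices $(x,f(x))$ with $x$ in the arena or the refuge. Their coordinates lie in $\{k,k+1\}$, so each of his moves in $T$ lifts to $T_k$. The cops' projections make legal moves in $T$. For every $k$, he is therefore safe if he ends each round on a vertex of $T$ that the projections do not guard.

He chooses his initial vertex by applying Lemma 3 to an unoccupied vertex of $Z$. Fewer than $m$ cops are never in starting position, so by the same lemma he can remain in the refuge forever. Thus $c(G)\ge m$.

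(3) *If $M$ does not halt, $m$ talking cops lose.* Fix their strategies. Robber remains in the refuge as long as Lemma 3 allows. If the cops force him out, they are in starting position, and he moves safely to $\iota$. Call this round $0$, and fix the views of cops 1 and 2 at its end.

We derive a strategy $\varphi_i$ for the signal game. Given observations for times $0,\dots,n$, extend the view of cop $i$ by simulated rounds. In these rounds she moves by her strategy and sees no other cop. She sees Robber only just after her move in a round $3l+1$ for which the observation at time $l$ is a signal $q$, and she then sees him on the vertex that he uses for $(q,3l)$. If her simulated moves up to round $3n+2$ are as required in orderly rounds, $\varphi_i$ returns the letter of her post in that round. Otherwise it returns an arbitrary letter.

By Lemma 1, some infinite run conforms to $(\varphi_1,\varphi_2)$. Robber follows the corresponding path $\iota=v_0\to v_1\to\cdots$ while the rounds are orderly. We claim that, during these rounds, he is safe and the views of cops 1 and 2 are the simulated ones.

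Assume this up to round $t-1$, and let round $t$ be orderly. The two cops make their simulated moves, to $b_{t,a}$ and $d_{t,a'}$, say. Since the run conforms, $v_{t-1}\notin L_1(t,a)$ and $v_t\notin L_2(t,a')$. By the table in Section 4.1, $v_t$ is unguarded, and $v_{t-1}$ is adjacent to the post of cop $i$ exactly when $v_{t-1}\in\mathrm{Sig}_i$.

On these two vertices, cop $i$ sees Robber exactly when he is adjacent to her post in $T$. This is the definition of sight for $k=1$, and follows from screening and Facts 2 and 3 for $k\ge2$. Moreover, no two cops see each other. In $T$ there is no edge between distinct sets $C_i$, and in $T_k$ their vectors are at distance $k+1$. So nobody talks, and the claim follows.

If all later rounds are orderly, Robber is never captured. Otherwise, at the first round that is not orderly, no cop can reach his unguarded position, and Lemma 4 returns him to the refuge. There he starts again. This defines an infinite play without capture, so $c_k^{\rm talk}(G)\ge m+1$. ∎

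**Corollary 1.** *Fix $k\ge0$, $m\ge1$, and the silent or the talking regime. Whether $m$ cops with sight $k$ win on a given finite connected graph is decidable if $k=0$ or $m=1$, and is $\Sigma^0_1$-complete otherwise. In the latter case, no computable function of the number of vertices bounds the optimal capture time on the graphs where they win.*

*Proof.* If $m=1$, the three regimes coincide. If $k=0$, no record mentions Robber before capture. The cops then follow walks fixed in advance, and again the regimes coincide. The radio regime is decidable.

By König's lemma, winning strategies win within a bounded number of rounds. For a given bound, their existence can be checked by finite search. So the problem is in $\Sigma^0_1$, and a computable bound would make it decidable. Hardness follows from Theorem 1. ∎

For talking cops, additional cops can serve as couriers, and this limits the effect of undecidability.

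**Theorem 2.** *There is an algorithm that, given $k$ and a finite connected graph $G$, computes a number $a$ with*
$$a\le c_k^{\rm talk}(G)\le3a.$$
*For each fixed $k\ge1$, no algorithm achieves this with a constant $\rho<3/2$ in place of $3$, either for $c_k^{\rm talk}$ or for $c_k^{\rm sil}$.*

*Proof.* A factor $\rho<3/2$ would distinguish the values $2$ and $3$, contrary to Theorem 1. We turn to the algorithm.

(1) *Couriers.* Compute $r=c_k^{\rm rad}(G)$, with a winning strategy and a bound on its duration. Take the $r$ walks of that duration that the cops follow when they do not see Robber. Every walk of Robber is seen from one of them at some moment.

Extend these walks at both ends to closed walks $x^1,\dots,x^r$ of a common length $L$, which begin with a pause at a common vertex $o$. Repeat them periodically. For every walk $(y_t)$ and every $j$, there are $i$ and $t\in[jL,(j+1)L]$ such that $y_t$ is within distance $k$ of $x^i_t$ or of $x^i_{t+1}$.

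Let $2r$ couriers occupy the vertices $x^i_t$ and $x^i_{t+1}$ in round $t$. They all meet at $o$ whenever $L$ divides $t$. Any further cop, however she moves, is within sight of a courier in each period. A record that she makes by round $jL$ therefore reaches all couriers by round $(j+1)L$, and all cops by round $(j+2)L$.

(2) *A delayed game.* Extend the talking regime by giving every cop, at the end of round $t$, all records from rounds up to $t-3L$. Let $d$ be the least number of cops who win this game. Clearly $d\le c_k^{\rm talk}(G)$.

Conversely, with the couriers' help, $d$ talking cops receive every record that they would hold in the delayed game. They can delete all mention of couriers. They can also identify the recent records that would have reached them without couriers, because each record lists the cops in sight. So they can follow their strategies for the delayed game. Thus $c_k^{\rm talk}(G)\le d+2r$, and $a=\max(d,r)$ has the required property.

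(3) *Computing $d$.* We use the coordinator method of [13]. In the delayed game, a view consists of an old part, common to all cops, and a recent part. If moments are counted back from the present, the recent part is a function of the positions in the last $3L$ rounds. It has finitely many possible values.

Let a coordinator observe only the common part. In each round she gives each cop a table that assigns a move to each possible recent part. A strategy for the coordinator is the same thing as a tuple of strategies for the cops. She is a single player with partial observation in a finite game, whose state consists of the positions in the last $3L+1$ rounds. By [17], we can decide whether she wins for each number of cops, and hence compute $d$. ∎

## 7 Knowledge as the winning condition

We return to the conventions of [11]. The graph is finite and directed, and every vertex has a successor. Each move follows an arrow, while sight ignores directions. The initial positions of the cops are given, together with a set of possible initial positions of Robber.

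A cop *knows* Robber's position if it is the same in all legal histories that give her the same view. The position is *distributed knowledge* if the union of the cops' views determines it in this way.

**Theorem 3.** *In this setting the following hold.*

1. *Whether the cops can force Robber's position to become distributed knowledge does not depend on the regime, and can be decided in polynomial space.*
2. *For each fixed $k\ge2$, it is undecidable whether two silent cops can force a moment at which both know his position. The same holds for two talking cops.*

*Proof.* (1) The goal is met as soon as some cop sees Robber. Until then, the cops follow walks fixed in advance. Given these walks, let $Y$ be the set of current positions of those walks of Robber that have not been seen. If $|Y|\le1$ at some moment, the cops win. Otherwise König's lemma gives an infinite unseen walk, along which the goal is never met. We can guess the cops' walks step by step, storing only their positions and $Y$. Savitch's theorem gives the claim.

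(2) Take the signal game of Lemma 1. Add a transition $(q,\bot,\bot,q)$ for each state $q$, where $\bot\notin\Gamma$. A transition is *wrong* for cop $i$ and letter $a$ if its $i$-th letter is not $a$. We build a graph with a separate part for each player.

To *link* vertices in different parts, join them by a new path of length $k$, with all arrows pointing away from one inner vertex. No player can enter such a path. Vertices in different parts are within sight exactly when they are linked.

Robber's part has the arrows $(q,0)\to(\tau,1)\to\dots\to(\tau,4)\to(q',0)$ for each transition $\tau$ from $q$ to $q'$. The part of cop $i$ has a start vertex $o_i$, linked to $(q,0)$ for all $q\in Q_i$, and a sink with a loop and no links. It also contains the following.

- For each $a\in\Gamma$, there is a *cycle* $o_i\to(a,1)\to\dots\to(a,4)\to o_i$. The vertex $(a,1)$ is linked to $(\tau,1)$ for every $\tau$ that is wrong for $i$ and $a$.
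- For each $a$, there is an *alarm path* $(a,1)\to(a,2)'\to(a,3)'\to(a,4)'$, followed by an arrow to the sink. The vertex $(a,2)'$ is linked to all vertices $(a',2)$ of the other cop. For $p=3,4$, the vertex $(a,p)'$ is linked to $(\tau,p)$ for every $\tau$ that is wrong for $i$ and $a$.
- There is a *lookout*, with an arrow from each $(a,i+1)$ and an arrow to the sink. It is linked to all $(\tau,i+2)$.

Finally, replace each vertex of Robber's part by two twins with the same arrows and links. The cops start on $o_1,o_2$, and Robber starts on either twin of $(q_0,0)$. Because of the twins, a cop knows his position exactly when she holds a record of a sighting made since his last move or placement.

Suppose that $M$ halts. The cops choose their cycles according to a winning pair, so Robber eventually takes a transition that is wrong for some cop. If it is wrong for both, both see him at once. If it is wrong for only one, she sees him and takes her alarm path. The other cop, say $j$, sees this and moves to her lookout. Both then see him on $(\tau,j+2)$.

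Suppose that $M$ does not halt, and fix strategies for talking cops. While they remain on their cycles they do not see each other. Their strategies therefore define a pair for the signal game, as in the proof of Theorem 1. Robber follows an infinite conforming run. He is then seen only on signals, and by at most one cop at a time.

If a cop leaves her cycle, his current transition is wrong for neither cop. During this transition he can be seen only from the lookouts. These see him in different rounds, after the last moment at which the cops can talk. After this transition one cop is in her sink and learns nothing more, so Robber may continue arbitrarily. The two cops never know his position at the same moment. ∎

## 8 Related approaches

*Pursuit on graphs.* Goldstein and Reingold [9] proved that the classical game is EXPTIME-complete on directed graphs and with given initial positions, when the number of cops is part of the input. For undirected graphs with free placement, Mamino [12] proved PSPACE-hardness and Kinnersley [10] proved EXPTIME-completeness. Our refuge descends from their reset gadgets, and Fact 1 plays the role of Mamino's protected edges. Our construction must also keep Robber moving while he remains unseen, and it must do so with only two cops. The chase in Section 5 uses the familiar coordinatewise strategy on strong products of paths.

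Limited visibility with shared observations is studied in [2, 5]. Saini, Saxena and Mondal [18] consider cops who communicate locally, and give an algorithm for surrounding a lethal robber on a ring. We know of no earlier undecidability result for guaranteed capture on finite graphs.

*Team games.* Undecidability for teams with private information is due to Peterson and Reif [15], and in distributed synthesis to Pnueli and Rosner [16]. Lemma 1 is a version of their argument for observations that reveal the whole state or nothing. Coulombe and Lynch transferred undecidability to generalized video games [6], and studied how it depends on the rate of communication in abstract team games [7]. Gimbert [8] proved undecidability for asynchronous processes that share their past whenever they synchronize. In these models the moves and observations are not all generated by a single undirected graph.

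Delayed sharing of information is a known source of positive results [4, 13]. The new step in Theorem 2 is that couriers can enforce a bounded delay without knowing where the other cops will go.

## 9 Conclusion and future work

*Summary.* When each cop acts on her own information, guaranteed capture on finite undirected graphs is undecidable for every $k\ge1$ and $m\ge2$. Talking on sight does not restore decidability, but it allows a computable approximation of the cop number. For the epistemic game of [11] with two cops and $k\ge2$, distributed knowledge is a decidable goal and knowledge by both cops is not.

*Future work.* The best computable approximation factor for $c_k^{\rm talk}$ lies between $3/2$ and $3$ for $k\ge1$. We do not know whether any constant factor is achievable for $c_k^{\rm sil}$. Our graphs have large degrees, and the problem remains open for planar graphs and for graphs of bounded degree. The second part of Theorem 3 leaves open the case of sight $1$. It would also be natural to study radios whose range is finite but much larger than the sight.

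## Appendix A. Proof for Fact 1

Let every class have $n>m$ vertices. Include each permitted edge independently with probability $1/2$. Every edge between $Z$ and $A\cup Z\cup S$ is one of these random edges.

Fix $x$, $K$ and $Y$ as in the first claim. Each $z\in K\setminus(Y\cup\{x\})$ is adjacent to $x$ and to no vertex of $Y$ with probability at least $2^{-m-1}$. For different $z$ these events concern disjoint sets of edges, so they are independent. The claim therefore fails for this triple with probability at most $(1-2^{-m-1})^{n-m-1}$. The second claim fails for a given vertex with probability $2^{-n}$.

The number of triples and vertices is polynomial in $n$. So for large $n$ some choice of edges satisfies both claims, and exhaustive search over increasing $n$ finds one. ∎
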